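# The Convergence Threshold of Plefka's Expansion

Claude

*Autonomous unpublished manuscript*

**Keywords:** Plefka Expansion, Gibbs Free Energy, Radius of Convergence, Bethe Approximation, Boltzmann Machines

## Abstract

Welling and Teh proved that Plefka's expansion of the Gibbs free energy of a Boltzmann machine contains only strongly irreducible diagrams. We determine when these diagrams can be summed, for arbitrary means and for machines with small individual weights and bounded total weight per node. The threshold is the point at which the means cease to be the global minimum of an associated mean field free energy. Below it, under a bound on the linear response, the diagrams are absolutely summable uniformly in the size of the machine. Above it the sum of their absolute values blows up. For attractive node-transitive machines with common mean $q$ and total weight one per node, the radius of convergence tends to $2\log\frac{1-q}{q}/(1-2q)$. Unless $q=\frac12$, this is strictly less than the value suggested by local stability. The error of the Bethe approximation is bounded as a corollary.

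## 1 Introduction

Plefka proposed in 1982 to expand the Gibbs free energy of a spin system in powers of the couplings, with the means of the spins held fixed [17]. The first order is the mean field approximation and the second is Onsager's correction. Georges and Yedidia computed further orders and conjectured that a diagram never appears if removing one node disconnects it [8]. Welling and Teh proved this, and showed that the Bethe approximation is the sum of the diagrams on one or two nodes [21, Theorems 3 and 4]. Related diagrammatic rules are given in [20], [13].

These theorems concern Taylor coefficients. The estimate of the Bethe error in [21, Corollary 1] assumes that the series converges, and resummations such as [14] rest on similar assumptions. Plefka's own convergence test, devised for the Sherrington–Kirkpatrick model, looks for the couplings at which the inverse susceptibility becomes singular.

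Rigorous results exist for expansions at low density [11], [19] and for the zeros of the partition function at given thresholds [1]. They do not locate the boundary of convergence at fixed means. The cluster expansion of the loop series [7] converges if the loop weights are assumed to decay fast enough [15]. The sharp results we know of concern means equal to $\frac12$, where the Gibbs free energy reduces to the zero field free energy. The closest is that of Patel, Regts and Stam [16], who found the asymptotically optimal zero-free disk for graphs of large maximum degree. For zero field spin glasses see [2].

Two difficulties appear at other means. The thresholds that enforce the means become unknown functions of the weights. Also, nodes of odd degree contribute, so that diagrams can no longer be counted as closed walks.

In this paper we locate the boundary for arbitrary means, in machines where each node has many weak interactions. It is governed by one number $\Lambda$, the largest ratio of mean field energy gained to entropy lost. Theorem 1 proves absolute convergence for $\Lambda<1$. It assumes a bound on the linear response, which is automatic for dense machines, for long range lattice machines, and for regular machines with equal means. Theorem 2 shows that no uniform bound survives for $\Lambda>1$. Theorem 3 gives the limiting radius of convergence for node-transitive machines, including the high dimensional lattices of [8]. For these machines the susceptibility test gives the wrong radius at every mean other than $\frac12$.

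## 2 Model and Notation

A machine has a set $V$ of $n$ nodes with states $h_i\in\{0,1\}$, symmetric weights $W_{ij}$ with $W_{ii}=0$, and prescribed means $q_i\in(0,1)$. Thresholds only add a linear term to the Gibbs free energy, so we take
$$G=\min_Q\Big\{-\tfrac12\langle h^TWh\rangle_Q+\langle\log Q\rangle_Q\ :\ \langle h\rangle_Q=q\Big\}.$$
Let $P$ be the product distribution with means $q$, and put $y_i=h_i-q_i$ and $v_i=q_i(1-q_i)$. The choice $Q=P$ gives the mean field value $G^{\rm MF}$, and
$$\Phi:=G^{\rm MF}-G=\max_Q\Big\{\tfrac12\langle y^TWy\rangle_Q-{\rm KL}(Q\|P)\ :\ \langle y\rangle_Q=0\Big\}.\tag{1}$$
The maximizer is the unique Boltzmann distribution with weights $W$ and means $q$. Hence $\Phi$ is real analytic in $W$, and $\partial\Phi/\partial W_{ij}=\langle y_iy_j\rangle$.

A *diagram* $\Gamma$ is a multigraph on a subset of $V$, without self-loops or isolated nodes. It has edge multiplicities $\Gamma_{ij}$, degrees $d_i(\Gamma)$ and $|\Gamma|$ edges. We write $W^\Gamma=\prod_{i<j}W_{ij}^{\Gamma_{ij}}$ and $\Gamma!=\prod_{i<j}\Gamma_{ij}!$. Plefka's expansion beyond mean field is the Taylor series
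$$\Phi\sim\sum_\Gamma\varphi_\Gamma(q)\,W^\Gamma .\tag{2}$$
The diagrams inside $U\subset V$ form the expansion of the machine restricted to $U$. We measure the series by
$$\mathcal N=\max_i\ \frac1{v_i}\sum_{\Gamma\ni i}|\varphi_\Gamma W^\Gamma| .\tag{3}$$
If $\mathcal N<\infty$, analytic continuation along $tW$ shows that (2) sums to $\Phi$.

Replacing $h_i$ by $1-h_i$ changes only the signs of the $\varphi_\Gamma$. We therefore **assume $q_i\le\frac12$ throughout**, and put $A_{ij}=|W_{ij}|$. The moments $\mu_i(d)=\langle y_i^d\rangle_P$ then satisfy
$$0\le\mu_i(d)=v_i\big[(1-q_i)^{d-1}-(-q_i)^{d-1}\big]\le v_i\qquad(d\ge1).\tag{4}$$

A *$(K,\delta)$-machine* is one with $\sum_jA_{ij}\le K$ and $A_{ij}\le\delta$ for all $i,j$. Here $K\ge1$ is arbitrary and $\delta$ will be small. We also fix $0<\varepsilon\le\frac12$. Unless stated otherwise, constants depend on $K$ and $\varepsilon$ only.

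## 3 The Mean Field Threshold

Let $I_i(z)$ be the KL-divergence of a Bernoulli variable with mean $q_i+z$ from one with mean $q_i$. Put $I(z)=\sum_iI_i(z_i)$ and
$$\Lambda=\sup_{z\ne0}\ \frac{\frac12z^TAz}{I(z)} .\tag{5}$$
Since $I_i''(z)=1/((q_i+z)(1-q_i-z))$, we have $I_i(|z|)\le I_i(z)$, so the supremum may be restricted to $z\ge0$.

To interpret $\Lambda$, give the machine weights $A$ and choose the thresholds so that $q$ solves the mean field equations. Moving to $q+z$ then changes the mean field free energy by $I(z)-\frac12z^TAz$. Thus $\Lambda\le1$ says that $q$ is a *global* minimum.

We will use
$$\frac{z^2}{2\sigma(q_i)}\le I_i(z)\le\frac{z^2}{v_i},\qquad \sigma(q)=\frac{1-2q}{2\log\frac{1-q}q},\qquad\sigma(\tfrac12)=\tfrac14 .\tag{6}$$
The upper bound is ${\rm KL}\le\chi^2$. The lower bound is the Legendre dual of the Kearns–Saul inequality $\langle e^{uy_i}\rangle_P\le e^{\sigma(q_i)u^2/2}$ [12], [3], and is an equality at $z=1-2q_i$. We have $q(1-q)<\sigma(q)<\frac14$ for $q<\frac12$, and $\sigma(q)\to0$ as $q\to0$.

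Let $D={\rm diag}(v_i)$. Taking $z$ small in (5) gives $\|D^{1/2}AD^{1/2}\|\le\Lambda$. For $\Lambda<1$, the mean field linear response matrix $(D^{-1}-A)^{-1}$ has row sums $v_ig_i$, where
$$g=\sum_{r\ge0}(AD)^r\mathbf 1=\mathbf 1+ADg .\tag{7}$$
We call a $(K,\delta)$-machine *subcritical* if
$$\Lambda\le1-\varepsilon\qquad\text{and}\qquad\max_ig_i\le K .\tag{8}$$

This condition leaves room to increase the weights. Let $\xi=\min(\varepsilon/2,\,1/(2K))$. Then $\mathbf 1+(1+\xi)AD(2g)\le2g$. So $(1+\xi)A$ is subcritical with parameters $2K$, $2\delta$ and $\varepsilon/2$.

### 3.1 A Bound on the Partition Function

The next lemma is a form of the mean field bound of Jain, Koehler and Risteski [10]. We include a proof by their method of conditioning.

**Lemma 1** *If $\Lambda\le1$, then $\log\langle e^{y^TAy/2}\rangle_P\le2(n\|A\|_F)^{2/3}$.*

**Proof of Lemma 1**

Assume $A\neq0$ and let $Q\propto Pe^{y^TAy/2}$. The left side equals $\frac12\langle y^TAy\rangle_Q-{\rm KL}(Q\|P)$. Let $z$ and $\Omega$ be the mean and covariance of $y$ under $Q$, given the states in a set $U$. By the chain rule, ${\rm KL}(Q\|P)\ge\mathbb E\,I(z)-|U|$. As $\Lambda\le1$, the left side is at most
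$$|U|+\tfrac12\mathbb E\,{\rm Tr}(A\Omega)\le|U|+\tfrac12\|A\|_F\big(\mathbb E\|\Omega\|_F^2\big)^{1/2}.$$

Adding $j$ to $U$ lowers $\mathbb E\,{\rm Tr}\,\Omega$ by $\mathbb E\sum_l\Omega_{jl}^2/\Omega_{jj}$, with $0/0=0$. For the best $j$ this is at least $4\mathbb E\|\Omega\|_F^2/n$. Initially the trace is at most $n/4$. So for each integer $r\ge1$, some $U$ with $|U|<r$ has $\mathbb E\|\Omega\|_F^2\le n^2/(16r)$. Take $r=\lceil(n\|A\|_F)^{2/3}\rceil$. □

We need this bound with slightly larger moments. Consider a subcritical machine and $0<\kappa\le1$. Let $y'_j$ be further independent centered Bernoulli variables with parameters $\kappa v_j\le\frac14$, and let $\tilde\mu_j(d)$ be the moments of $y_j+2y'_j$. By (4),
$$\tilde\mu_j(1)=0,\qquad\tilde\mu_j(d)\ge\mu_j(d)+\kappa v_j\quad(d\ge2).\tag{9}$$
Using $\|A\|\le K$ and $I(z)\ge2|z|^2$, we have
$$\tfrac12(z+2z')^TA(z+2z')\le(1-\varepsilon)I(z)+2K|z||z'|+2K|z'|^2\le I(z)+\Big(\frac{K^2}{2\varepsilon}+2K\Big)|z'|^2 .$$
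By (6) we can fix $\kappa=\kappa(K,\varepsilon)$ so small that the last term is at most the divergence of the primed variables. The doubled machine then has $\Lambda\le1$.

Restricted to $T\subset V$, the doubled machine has $2|T|$ nodes and Frobenius norm at most $5\sqrt{K\delta|T|}$. Expanding the exponential in Lemma 1 gives, for every $T$,
$$\sum_{H\subset T}\frac{A^H}{H!}\prod_{j\in H}\tilde\mu_j(d_j(H))\le\exp\big(10(K\delta)^{1/3}|T|\big).\tag{10}$$
The sum is over all diagrams in $T$, including the empty one.

## 4 Counting Connected Diagrams

The bound (10) grows with the volume, whereas convergence requires a bound at a single node. For a connected diagram $\gamma$ containing $i$, define
$$w_i(\gamma)=\frac{A^\gamma}{\gamma!}\prod_{j\in\gamma,\ j\ne i}b_j(d_j(\gamma)),\qquad b_j(d)=\mu_j(d)+\tau v_j .\tag{11}$$
The term $\tau v_j$ will absorb the unknown thresholds.

We place the dense part of $\gamma$ in a set $T$ of size $O(|\gamma|)$, determined by a small sample of its nodes, and apply (10) there. The rest of $\gamma$ is nearly a forest and is controlled by the linear response. Describing a set through a small sample is the container idea of Sapozhenko [18]. See [5] for its use with polymer expansions.

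**Lemma 2** *There are $\tau,\delta_0,c_0\in(0,1)$ such that every subcritical $(K,\delta)$-machine with $\delta\le\delta_0$ satisfies, for all $i$ and $k\ge1$,*
$$\sum_{\gamma\ni i\ {\rm connected},\ |\gamma|=k}w_i(\gamma)\le2e^{-c_0k}.$$

**Proof of Lemma 2**

It suffices to prove the bound $2e^{\eta k}$ for any given $\eta>0$, with $\tau$ and $\delta_0$ depending on $\eta$. Applying this to $(1+\xi)A$ with $\eta=\frac12\log(1+\xi)$ then gives the lemma.

We take parameters with
$$s\le\min\Big(\frac\kappa2,\frac1{4K^2}\Big),\qquad\tau\le s,\qquad40K\sqrt\delta\le\tau^2,$$
and put $p=\sqrt\delta$, $\beta=p\tau/2$ and $m=10pk/\tau$. Fix $\gamma$ and let $S$ be its node set, so that $|S|\le k+1\le2k$.

*The container.* For $X\subset V$ let
$$T(X)=X\cup\Big\{j:\sum_{x\in X}A_{jx}\ge\beta\Big\}.$$
We claim that there is $X\subset S$ such that, with $T=T(X)$,
$$|X|\le m,\qquad|T|\le\frac{30Kk}{\tau^2},\qquad\sum_{l\in S}A_{jl}<\tau\quad\text{for all }j\in S\setminus T.\tag{12}$$

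Select each node of $S$ independently with probability $p$. Suppose $j\in S$ has $\alpha_j:=\sum_{l\in S}A_{jl}\ge\tau$. Its total weight to the selected nodes has mean $p\alpha_j$ and variance at most $p\delta\alpha_j$. By Chebyshev's inequality, this weight is below $\beta$ with probability at most $4p/\tau$.

Let $X$ consist of the selected nodes and the nodes $j$ for which this happens. Then the last property in (12) holds. Since $\mathbb E|X|\le5p|S|/\tau\le m$, some outcome has $|X|\le m$. Finally $|T|\le(1+K/\beta)|X|$ gives the second property. Fix such an $X$ for each $\gamma$.

*The skeleton.* To sum over the position of $X$, we connect it to $i$. A *skeleton* is a tree $Y$ on a subset of $S$ with the following properties:

- it contains $X\cup\{i\}$, and all its leaves lie in this set;
- it has at most $4|X|$ nodes in $T$;
- each edge is marked either as *ordinary*, in which case it is an edge of $\gamma$, or as a *link*, in which case it joins $X$ to $T\setminus X$.

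We claim that
$$\sum_Y\ \prod_{\text{links }e\text{ of }Y}\frac{A_e}{\beta}\ \ge1 .\tag{13}$$
If $X$ is empty, take $Y=\{i\}$. Otherwise, let each $j\in(S\cap T)\setminus X$ independently choose a link to one $x\in X$, with probability $A_{jx}/\sum_{x'\in X}A_{jx'}\le A_{jx}/\beta$. This partitions $S\cap T$ into $|X|$ stars.

Contract each star to a point in $\gamma$, and take a minimal subtree containing these points and the image of $i$. All its other nodes have degree at least two, so the degrees of the contracted points add up to at most $2|X|$. Now undo the contraction. In each star keep the center, the ends of edges of the subtree, the node $i$ if present, and their links to the center. The result is a skeleton, with at most $3|X|+1$ nodes in $T$. A given $Y$ arises with probability at most its term in (13), which proves the claim.

Call a node of $Y$ a *joint* if it equals $i$, lies in $T$, or has degree at least three. For $X\neq\emptyset$ there are at most $6|X|$ joints. They are connected by links and by paths of ordinary edges. Put
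$$\omega(Y)=\prod_{e\ \rm ordinary}A_e\ \prod_{e\ \rm link}\frac{A_e}\beta\ \prod_{j\ \text{not a joint}}v_j .$$

The joints form a rooted plane tree, on which we mark the members of $X$. There are at most $8^{6m}$ such marked trees. From a given joint, the links have total weight at most $K/\beta$. The ordinary paths have total weight at most $\max_j\sum_r((AD)^rA\mathbf 1)_j\le K^2$. Therefore, summing over all pairs that occur for any $\gamma$,
$$\sum_{(X,Y)}\omega(Y)\le2\,(16K^2/\beta)^{6m}.\tag{14}$$

*The core and the forest.* Given $\gamma$ and $Y$, let $T'$ be the set of nodes of $S\cap T$ outside $Y$. From the subgraph of $\gamma$ induced on $T'$, repeatedly delete nodes of degree at most one. Call the remaining diagram $H$. It may be empty, and all its degrees are at least two.

Let $R$ be the set of nodes of $Y$ and $H$, and contract $R$ to a point in $\gamma$. The edges just deleted still contain no cycle, so they extend to a spanning tree. Undoing the contraction gives a forest $F$ on $S$ with exactly one root in $R$ per component.

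Let $E$ be what is left of $\gamma$ after removing $H$, $F$ and the ordinary edges of $Y$. Every edge of $E$ has an end in $S\setminus T'$. By (12), the pairs in $S$ with an end in $S\setminus T'$ have total $A$-weight at most
$$\tau|S|+4Km\le3\tau k .\tag{15}$$

We now distribute the node factors of (11). Always $b_j\le(1+\tau)v_j\le1$, which suffices for the nodes of $Y$ and for the nodes of $S\setminus R$ with a child in $F$. Two cases remain.

- A childless node of $S\setminus R$ either has degree one in $\gamma$, so that $b_j=\tau v_j\le sv_j$, or it meets an edge of $E$. In the second case we give the node a factor $s$ and charge $1/s$ to that edge.
- A node of $H$ that meets no edge of $F$ or $E$ has $b_j\le\tilde\mu_j(d_j(H))$, by (9). Otherwise $b_j\le(2/\kappa)\tilde\mu_j(d_j(H))$, and we charge $2/\kappa\le1/s$ to such an edge.

Let $\omega(F)$ be the product of $A^F$, a factor $v_j$ for each non-root node, a factor $s$ for each childless non-root node, and a factor $2/\kappa$ for each edge at a root. Since $\gamma!\ge H!\,E!$, (13) gives
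$$w_i(\gamma)\le(1+\tau)^k\sum_Y\omega(Y)\cdot\frac{A^H}{H!}\prod_{j\in H}\tilde\mu_j(d_j(H))\cdot\omega(F)\cdot\frac{(A/s^2)^E}{E!}.\tag{16}$$

*Summation.* The data $(X,Y,H,F,E)$ determine $\gamma$, and we sum over them from right to left. Given $(X,Y,H,F)$, the sets $S$ and $T'$ are known. By (15), the sum over $E$ is at most $\exp(3\tau k/s^2)$.

For the sum over $F$, let $f^{(r)}_j$ be the total weight of the trees of height at most $r$ rooted at $j$. Here each edge has weight $A_e$, each node $l$ has weight $v_l$, and each childless node has an extra factor $s$. Then
$$f^{(0)}_j=sv_j,\qquad f^{(r+1)}_j\le v_j\big(s+e^{(Af^{(r)})_j}-1\big).$$
If $f^{(r)}\le2sDg$, then $(Af^{(r)})_j\le2s(g_j-1)\le2sK\le1$, and so
$$f^{(r+1)}_j\le v_j\big(s+2s(g_j-1)+4s^2K^2\big)\le2sv_jg_j .$$
Thus $f^{(r)}\le 2sDg$ for all $r$. Each of the at most $2k$ roots therefore contributes at most $\exp((2/\kappa)\,2sK)$, and the sum over $F$ is at most $\exp(8Ksk/\kappa)$.

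The sum over $H$ is bounded by (10) and (12), and the sum over $(X,Y)$ by (14). Altogether we obtain $2e^{\eta'k}$, where
$$\eta'=\frac{8Ks}\kappa+\tau+\frac{3\tau}{s^2}+\frac{300K(K\delta)^{1/3}}{\tau^2}+\frac{60\sqrt\delta}\tau\log\frac{32K^2}{\tau\sqrt\delta}.$$
Choosing first $s$, then $\tau$, then $\delta_0$ small makes $\eta'\le\eta$. □

## 5 Plefka's Expansion Below the Threshold

We can now construct the thresholds that enforce the means, as absolutely convergent series in the weights. This leads to the main result.

**Theorem 1** *There are $\delta_0,c,C>0$, depending only on $K$ and $\varepsilon$, such that every $(K,\delta)$-machine with $\delta\le\delta_0$, $\Lambda\le1-\varepsilon$ and $\max_ig_i\le K$ satisfies*
$$\sum_{\Gamma\ni i,\ |\Gamma|\ge k}|\varphi_\Gamma W^\Gamma|\le C\,\delta\,v_i\,e^{-ck}\qquad\text{for all }i\text{ and }k\ge0.$$
*In particular $\mathcal N\le C\delta$, and Plefka's expansion converges absolutely to the Gibbs free energy.*

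**Proof of Theorem 1**

It suffices to prove $\mathcal N\le C\delta$, since the decay in $k$ follows by applying this to $(1+\xi)A$.

Keep $A$ fixed and regard the $W_{ij}$ with $A_{ij}>0$ as variables. We work in the Banach algebra of real power series with norm $\|\sum f_\Gamma W^\Gamma\|=\sum|f_\Gamma|A^\Gamma$. Let $\lambda_j$ be elements with $\|\lambda_j\|\le\ell\le\tau$, and put $a_j(d)=\mu_j(d)+\lambda_j\mu_j(d+1)$. Then
$$a_j(0)=1,\qquad\|a_j(1)\|\le(\ell/\tau)\,b_j(1),\qquad\|a_j(d)\|\le b_j(d)\le2v_j\quad(d\ge1).$$
Below, $\gamma$ always denotes a connected diagram.

We first show that for $r=1,2$,
$$\sum_{\gamma\ni i,\ d_i(\gamma)\ge r}|\gamma|\,e^{c_0|\gamma|/2}\,\frac{A^\gamma}{\gamma!}\prod_{j\in\gamma,\ j\ne i}\|a_j(d_j(\gamma))\|\le C_1(\ell^r+\delta).\tag{17}$$
A tree in this sum has at least $r$ leaves other than $i$, and so gains a factor $(\ell/\tau)^r$ over $w_i(\gamma)$. Any other $\gamma$ has an edge on a cycle, where a double edge counts as a cycle. Removing this edge leaves a connected $\gamma'$ on the same nodes, with $w_i(\gamma)\le\delta(2/\tau)^2w_i(\gamma')$. Each $\gamma'$ arises from at most $|\gamma|^2$ diagrams. Lemma 2 now gives (17).

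For $U\subset V$ define
$$Z_U=\Big\langle e^{\frac12\sum_{j,l\in U}W_{jl}y_jy_l}\prod_{j\in U}(1+\lambda_jy_j)\Big\rangle_P=\sum_{\Gamma\subset U}\frac{W^\Gamma}{\Gamma!}\prod_{j\in\Gamma}a_j(d_j(\Gamma)).$$
Suppose that $C_1(\ell+\delta)\le1-e^{-c_0/2}$. We claim that $Z_U$ is invertible and
$$\|Z_{U\setminus i}/Z_U\|\le e^{c_0/2}\qquad(i\in U).\tag{18}$$
This is the usual induction for polymer systems [9], [4]. Separating the component of $i$ gives
$$\frac{Z_U}{Z_{U\setminus i}}=1+\sum_{i\in\gamma\subset U}\frac{W^\gamma}{\gamma!}\prod_{j\in\gamma}a_j(d_j(\gamma))\,\frac{Z_{U\setminus\gamma}}{Z_{U\setminus i}} .$$
The last ratio is a product of at most $|\gamma|$ ratios of the form (18) for smaller sets. By (17) the sum has norm at most $1-e^{-c_0/2}$, which proves the claim.

Let $\langle\cdot\rangle$ denote the average normalized by $Z_V$. Fix $i$ and put $u_i=\sum_jW_{ij}y_j$. Let $M_d$ be the average of $u_i^d/d!$ in the system $V\setminus i$. Then $M_0=1$, and for $d\ge1$
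$$M_d=\sum_{\gamma\ni i,\ d_i(\gamma)=d}\frac{W^\gamma}{\gamma!}\prod_{j\in\gamma,\ j\ne i}a_j(d_j(\gamma))\,\frac{Z_{V\setminus\gamma}}{Z_{V\setminus i}} .$$
By (17) and (18), $\sum_{d\ge r}d\|M_d\|\le C_1(\ell^r+\delta)$ for $r=1,2$. With $\rho_i=Z_V/Z_{V\setminus i}$, expanding $e^{y_iu_i}$ gives
$$\rho_i\langle y_i\rangle=\sum_{d\ge0}a_i(d+1)M_d,\qquad\rho_i\langle u_i\rangle=\sum_{d\ge1}d\,a_i(d-1)M_d,\qquad\rho_i\langle y_iu_i\rangle=\sum_{d\ge1}d\,a_i(d)M_d .\tag{19}$$

We want $\langle y\rangle=0$. It is enough to arrange $\langle y_i\rangle=v_i\langle u_i\rangle$ for all $i$. Indeed, this says $\langle y\rangle=DW\langle y\rangle$, and comparing terms of lowest order forces $\langle y\rangle=0$. In this form of the equation the term $v_iM_1$ cancels, and (19) leaves
$$\lambda_i=-\frac1{v_i}\Big[\lambda_i\mu_i(3)M_1+\sum_{d\ge2}\big(a_i(d+1)-d\,v_i\,a_i(d-1)\big)M_d\Big].\tag{20}$$
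The right side has norm at most
$$\ell C_1(\ell+\delta)+2C_1(\ell^2+\delta)\le3C_1(\ell^2+\delta).$$
Take $\ell=6C_1\delta$. For small $\delta$ the earlier conditions on $\ell$ hold and $\ell^2\le\delta$. So the map defined by (20) preserves the ball $\max_j\|\lambda_j\|\le\ell$.

Every term on the right of (20) carries an explicit factor of $W$. Its coefficients of a given order therefore depend only on coefficients of $\lambda$ of lower order. Hence the iterates starting from $\lambda=0$ converge coefficient by coefficient to a solution, and Fatou's lemma keeps this solution in the ball.

For small real $W$, each $1+\lambda_jy_j$ is a positive function of $h_j$, so it acts as a threshold. Thus $\langle\cdot\rangle$ is the Boltzmann distribution with weights $W$ and means $q$, and
$$\sum_\Gamma d_i(\Gamma)\,\varphi_\Gamma W^\Gamma=\sum_jW_{ij}\frac{\partial\Phi}{\partial W_{ij}}=\langle y_iu_i\rangle .$$
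By (18) and (19), the right side has norm at most $2e^{c_0/2}v_iC_1(\ell+\delta)\le C\delta v_i$. □

### 5.1 The Condition on the Linear Response

The bound on $g$ can often be omitted. Let $B_r(i)$ be the ball of radius $r$ around $i$ in the graph of nonzero weights.

**Corollary 1** *For small enough $\delta$, the conclusion of Theorem 1 holds for a $(K,\delta)$-machine in each of the following cases.*

*(i) $\sum_j|W_{ij}|\,\sigma(q_j)\le1-\varepsilon$ for all $i$. In particular, $\sum_j|W_{ij}|\le4(1-\varepsilon)$ suffices for all means.*

*(ii) $\Lambda\le1-\varepsilon$, and $\delta|B_r(i)|\le Kr^K$ for all $i$ and $r\ge1$.*

*(iii) $\Lambda\le1-\varepsilon$, after a suitable set of at most $\eta n$ nodes is deleted. Here $\eta>0$ is arbitrary, and $\delta_0,c,C$ also depend on $\eta$.*

Case (ii) includes all dense machines with $|W_{ij}|\le K/n$. It also includes lattices of fixed dimension $d$ with interactions of range $r_0$ and size $O(r_0^{-d})$.

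**Proof of Corollary 1**

In each case we verify (8) with a larger $K$. In case (i), write $\sigma_j=\sigma(q_j)$. By the arithmetic-geometric mean inequality and (6),
$$z^TAz\le\sum_i\frac{z_i^2}{\sigma_i}\sum_jA_{ij}\sigma_j\le2(1-\varepsilon)I(z).$$
Also $g_i\le1/\varepsilon$, because $v_j\le\sigma_j$.

For the other cases, write $(AD)^r=AD^{1/2}(D^{1/2}AD^{1/2})^{r-1}D^{1/2}$. The rows of $A$ have Euclidean norm at most $\sqrt{K\delta}$, so
$$((AD)^r\mathbf 1)_i\le\sqrt{K\delta|B_r(i)|}\,(1-\varepsilon)^{r-1}.$$
Summing over $r$ proves (ii).

The same factorization gives $|g|\le2K\sqrt n/\varepsilon$. So at most $\eta n$ nodes have $g_i>2K/(\varepsilon\sqrt\eta)$. Deleting them increases neither $\Lambda$ nor any remaining $g_i$, which proves (iii). □

### 5.2 The Bethe Approximation

Theorem 1 supplies the convergence assumed in [21, Corollary 1], with constants independent of the graph and the means.

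**Corollary 2** *Under the hypotheses of Theorem 1, if the shortest loop of the graph has length $L$, then*
$$|G-G^{\rm BETHE}|\le C\,\delta\,e^{-cL}\sum_iv_i .$$

**Proof of Corollary 2**

The difference $G^{\rm MF}-G^{\rm BETHE}$ is the sum of $\Phi$ over all two-node restrictions of the machine. It therefore equals the sum of the two-node diagrams in (2), as in [21, Theorem 4]. By [21, Theorem 3], every other diagram with $\varphi_\Gamma\ne0$ is connected and has no cut node. It then contains a loop through at least three nodes, and so has at least $L$ edges if $W^\Gamma\neq0$. Apply Theorem 1 with $k=L$. □

## 6 Plefka's Expansion Above the Threshold

When $\Lambda>1$, a mixture of two product distributions does better than $P$ in (1). Let $z\ge0$. Give weight $\alpha$ to the product distribution with means $q+z$, and weight $1-\alpha$ to the one with means $q-\alpha z/(1-\alpha)$, assuming these means lie in $[0,1]$. For weights $tA$ with $t\ge0$, convexity of the KL-divergence and (6) give
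$$\Phi(tA)\ge\alpha\Big(\frac t2z^TAz-I(z)\Big)-\frac{\alpha^2}{1-\alpha}\sum_j\frac{z_j^2}{v_j}.\tag{21}$$
This gain does not shrink with $\delta$, although every fixed order of (2) does.

**Theorem 2** *There are $\delta_0,c>0$, depending only on $K$ and $\varepsilon$, such that every $(K,\delta)$-machine with $\delta\le\delta_0$ and $\Lambda\ge1+\varepsilon$ has $\delta^{-c}\le\mathcal N\le\infty$.*

**Proof of Theorem 2**

Put $e(z)=\frac12z^TAz$, and let $z\ge0$ maximize $e(z)-(1+\varepsilon/2)I(z)$. The maximum is positive. Stationarity gives $I_j'(z_j)\le K$, and hence $q_j+z_j\le e^Kq_j$. So $x_j=z_j/v_j$ is at most $B=2e^K$. The formula for $I_j''$ gives, for $x\ge0$,
$$\frac{v_jx^2}{2(1+x)}\le I_j(v_jx),\qquad\text{and}\qquad I_j(v_jx)\le\frac{v_jx^2}{2(1-x)}\quad\text{if }x<1.\tag{22}$$

We first pass to a set on which the $x_j$ are comparable. Discard the nodes with $x_j=0$. Group the others according to $\log x_j$, using intervals of length $J=8K(1+B)/\varepsilon$ with a uniformly random offset. A pair with $x_l=e^{-r}x_j$, $r\ge0$, contributes $A_{jl}v_jv_lx_j^2e^{-r}$ to $e(z)$ and is separated with probability at most $r/J$. The expected contribution of separated pairs is therefore at most
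$$\frac KJ\sum_jv_jx_j^2\le\frac\varepsilon4I(z).$$
So for some offset and some group $U$, the restriction of $z$ to $U$ satisfies $e(z)\ge(1+\varepsilon/4)I(z)>0$. Keep only this restriction.

If $\max_Ux_j<x_0:=\varepsilon/32$, scale $z$ up until the maximum equals $x_0$. By (22), this multiplies $e/I$ by at least $(1-x_0)/(1+x_0)$. In either case we now have
$$e(z)\ge(1+\varepsilon/8)I(z),\qquad x_0e^{-J}\le x_j\le B\quad(j\in U).$$
Put $t_1=(1+\varepsilon/16)/(1+\varepsilon/8)$. Apply (21) to the machine restricted to $U$, with $\alpha$ a small constant. Together with (22), this gives $\Phi_U(t_1A)\ge c_1\sum_Uv_j$ for a constant $c_1>0$.

Assume $\mathcal N<\infty$, and let
$$\psi(t)=\sum_{\Gamma\subset U}|\varphi_\Gamma|(tA)^\Gamma\Big/\sum_{j\in U}v_j .$$
Then $\psi(1)\le\mathcal N$ and $\psi(t_1)\ge c_1$. For $t_0=1/(2K)<t_1$, Corollary 1(i) gives $\psi(t_0)\le C\delta$. Write $t_1=t_0^b$ with $0<b<1$. Hölder's inequality gives
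$$c_1\le\psi(t_0)^b\psi(1)^{1-b}\le(C\delta)^b\mathcal N^{1-b},$$
and the theorem follows. □

### 6.1 The Radius of Convergence

For symmetric machines the series actually diverges above the threshold, even after all diagrams of the same order are added together. Call $A$ *node-transitive* if the permutations preserving it act transitively on $V$. Complete graphs, hypercubes and periodic lattices with equal weights are examples.

**Theorem 3** *Fix $0<q\le\frac12$ and let all means equal $q$. Consider a sequence of nonnegative node-transitive matrices $A$ with row sums one, whose largest entry $\delta$ tends to zero. Then the radius of convergence of the Taylor series of $t\mapsto G(tA)$ tends to*
$$\frac1{\sigma(q)}=\frac{2}{1-2q}\log\frac{1-q}{q},$$
*read as $4$ when $q=\frac12$.*

**Proof of Theorem 3**

Corollary 1(i) shows that the lower limit of the radius is at least $1/\sigma(q)$. Suppose that along a subsequence the radius exceeds some $R>1/\sigma(q)$. Constants may now depend on $q$ and $R$.

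We first bound the thresholds for complex $|t|\le R$. For complex $\zeta_j$ put
$$\Xi_U(\zeta)=\sum_{h\in\{0,1\}^U}e^{th^TAh/2}\prod_{j\in U}\zeta_j^{h_j}.$$
We claim that if $|\zeta_j|\le\frac q2\exp(-R\sum_{l\in U}A_{jl})$ for all $j\in U$, then $\Xi_U\ne0$ and $|\zeta_j\partial_j\log\Xi_U|<q$ for all $j\in U$.

We use induction on $U$. Write
$$\Xi_U=\Xi_{U\setminus j}(\zeta^{(0)})+\zeta_j\,\Xi_{U\setminus j}(\zeta^{(1)}),\qquad\zeta^{(s)}_l=\zeta_le^{stA_{jl}} .$$
The hypothesis holds on $U\setminus j$ for all $0\le s\le1$. Hence $|\partial_s\log\Xi_{U\setminus j}(\zeta^{(s)})|\le R\sum_{l\in U}A_{jl}$, and the ratio $r$ of the second term to the first has $|r|\le q/2$. Since $\zeta_j\partial_j\log\Xi_U=r/(1+r)$, the claim follows.

Now set $U=V$ and all $\zeta_j=\zeta$, and consider the equation
$$\zeta\,\partial_\zeta\Xi=nq\,\Xi .\tag{23}$$
By the claim, it has no root with $|\zeta|\le\frac q2e^{-R}$. The substitution $h\to1-h$ replaces $\zeta$ by $e^{-t}/\zeta$ and $q$ by $1-q\ge q$, so the claim also excludes large roots. Every root therefore satisfies $\big|\log|\zeta|\big|\le2R+\log(2/q)$.

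For small real $t$, the thresholds enforcing the means are unique, and hence equal by transitivity. Their exponential $\zeta(t)$ is an analytic root of (23), and $e^{-G}=\Xi\,e^{-nq\log\zeta}$. Equation (23) is polynomial in $\zeta$, with coefficients entire in $t$ and with leading coefficient $n(1-q)e^{tn/2}\ne0$. So $\zeta(t)$ and its logarithm continue along every path in the disk that avoids a discrete set. The identity for $e^{-G}$ persists under this continuation.

It follows that ${\rm Re}\,\Phi\le Cn$ on $|t|\le R$. Since $\Phi(0)=0$, the Borel–Carathéodory inequality bounds the $k$-th Taylor coefficient of $\Phi/n$ by $2CR^{-k}$. By Corollary 1(i) at $t=1$, each coefficient is also $O(\delta)$. Dominated convergence gives $\Phi(tA)/n\to0$ for every $|t|<R$.

Take $1/\sigma(q)<t<R$. Let all $z_j$ equal $1-2q$, or a small positive constant if $q=\frac12$. Then $\frac t2z^TAz-I(z)$ is a fixed positive multiple of $n$. For a small constant $\alpha$, (21) bounds $\Phi(tA)/n$ away from zero, a contradiction. □

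The mean field susceptibility $(D^{-1}-tA)^{-1}$ of these machines has its first pole at $t=1/(q(1-q))$. For $q=0.1$ the pole is at about $11.1$, while the limiting radius is about $5.49$. The ratio is unbounded as $q\to0$. Theorem 3 also shows that the condition in Corollary 1(i) is sharp for every common mean $q$, and that the constant $4$ there is optimal.

## 7 Discussion

The theorems of Welling and Teh restrict which diagrams occur in Plefka's expansion. We have shown that, for weak individual weights and bounded linear response, these diagrams have total size $O(\delta)$ per node all the way up to $\Lambda=1$. Beyond that point their total size at some node is at least $\delta^{-c}$ times its variance. Convergence is thus decided by the global minimum of the mean field free energy, and local stability is not enough.

In terms of $\pm1$ spins with magnetization $m$ and total coupling $\beta$ per node, the boundary in Theorem 3 is the coexistence curve $m=\tanh(\beta m)$. At $m=0$ it agrees with the disk of [16]. It is also the large degree limit of the computational threshold found in [6] for the ferromagnet at fixed magnetization.

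Three questions remain open. First, on irregular graphs of exponential growth we have removed the bound on $g$ only after deleting a small fraction of the nodes. We expect $\Lambda<1$ alone to suffice. Second, Theorem 2 rules out uniform bounds for every machine, but divergence for a fixed finite machine is proved only in the node-transitive case. Third, we need small $\delta$ and bounded row sums. The exact radius at a fixed small degree, and for spin glasses in which the signs of the weights cancel, will require other methods.
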